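# THE EXACT EXPONENTIAL RATE OF NORMAL APPROXIMATION FOR EFFICIENT ESTIMATORS OF VOLATILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to normal an estimator of the volatility parameter can be when it is based on $n$ discrete observations and the approximating normal law has $1+\delta$ times the efficient variance. Let $\delta\to0$ and $n\delta^3\to\infty$. If the drift and volatility processes are independent of the driving noise, every estimator has worst-case Kolmogorov error at least $\exp\{-(\pi^2/768+o(1))\,n\delta^3\log(1/\delta)\}$. The bound is attained when the volatility function is known and the drift is an unknown analytic function of time. For $\delta=0$ the Berry-Esseen rate $n^{-1/2}$ cannot be improved by any estimator. In the Brownian model we find its best constant, and show that no posterior mean does better for any $\delta\ge 0$.

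2020 *Mathematics Subject Classification.* 62F12, 62M05, 62F15, 60F05, 44A60, 31A15.

*Key words and phrases.* Volatility, Berry-Esseen inequality, minimax lower bound, Bayes estimator, truncated moment problem, Airy function, equilibrium measure.

## 1. Introduction and Preliminaries

Berry-Esseen bounds of order $n^{-1/2}$ for minimum contrast estimators go back to Pfanzagl [16]. The equivalence bounds of Strasser [19] carry them over to Bayes estimators. For the volatility of a discretely observed diffusion, Edgeworth expansions were obtained by Yoshida [22] and by Podolskij and Yoshida [17]. Recently Bishwal [5, Theorems 2.1 and 3.11] gave bounds of order $n^{-1/2}$ for the quasi maximum likelihood estimator (QMLE) and for regular quasi-Bayes estimators of volatility. We ask how far such bounds can be improved when the estimator may be chosen freely.

Lower bounds for normal approximation are known for particular statistics. See Biermé, Bonami, Nourdin and Peccati [4] for Wiener chaos, and Belomestny, Naumov and Samsonov [3] for averaged stochastic gradient descent. Faster polynomial rates can be had by removing skewness, through a transformation (Wilson and Hilferty [20], Gonçalves and Meddahi [8]) or through weights (Klartag and Sodin [10]). Hájek's convolution theorem [9] covers all regular estimators, but concerns only their limit laws. These results do not give the best accuracy that an efficient estimator can reach, and we know of no published result that does.

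Consider the model of [5],
$$dY_t=b_t\,dt+\sqrt\theta\,\sigma_t\,dW_t,\qquad t\in[0,1],\tag{1.1}$$
with $Y_0$ fixed. The data are $(Y_{t_i},\sigma_{t_i})$ at $t_i=i/n$, $0\le i\le n$. The QMLE is $\widehat\theta_n=\sum_i(\Delta Y_i/\sigma_{t_{i-1}})^2$, where $\Delta Y_i=Y_{t_i}-Y_{t_{i-1}}$. We use two conditions, the second a special case of the first.

**(A1)** The pair $(b,\sigma)$ is independent of $W$ and its law does not depend on $\theta$. Its paths are continuous and $\sigma>0$.

**(A2)** $\sigma$ is a known positive continuous function. The drift $b$ is an unknown nonrandom function, free of $\theta$ and real analytic in a neighbourhood of $[0,1]$.

Fix a nondegenerate compact interval $K\subset(0,\infty)$ and a number $q>0$ with $q\ne1/3$. We estimate $\theta^q$. The case $q=1$ is that of [5], and $q=1/2$ gives the volatility on the scale of a standard deviation. For an estimator $T$, possibly randomized, and $\delta\ge0$, put
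$$\Delta_n(T,\delta):=\sup_{\theta\in K}\sup_{x\in\mathbb R}\left|P_\theta\left\{\frac{\sqrt n\,(T-\theta^q)}{q\theta^q\sqrt{2(1+\delta)}}\le x\right\}-\Phi(x)\right|,\qquad D_n(\delta):=\inf_T\Delta_n(T,\delta).$$
The value $\delta=0$ is the normalization by Fisher information used in [5]. If $\delta=\delta_n\to0$ and $\Delta_n(T_n,\delta)\to0$, then $T_n$ is still asymptotically efficient.

Our main result (Corollary 3.3) concerns the range
$$\delta\to0,\qquad n\delta^3\to\infty.\tag{1.2}$$
Under (A2) and (1.2),
$$-\log D_n(\delta)\sim c_q\,n\delta^3\log\frac1\delta,\qquad c_q:=\frac{\pi^2}{192(3q-1)^2}.\tag{1.3}$$
The lower bound on $D_n$ needs only (A1). For instance, with $q=1$ and $\delta=n^{-1/4}$, the best error is $\exp\{-(\pi^2/3072+o(1))n^{1/4}\log n\}$. Theorem 4.1 shows that no improvement on the order $n^{-1/2}$ is possible when $\delta=0$. In the Brownian model it also shows that no choice of prior gives the posterior mean such an improvement.

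The optimal estimator multiplies the usual one by an ancillary factor that corrects its shape. Such a factor can reproduce only a limited number of the moments that the correction requires. We find this number asymptotically in Section 2. That it is finite reflects the theorem of Marcinkiewicz [12], of which quantitative forms are given in [6, 13].

Two of our tools are borrowed. The passage from an estimator to a test follows Bahadur [2] and Pfanzagl [15]. The use of moment matching to compare mixtures follows Lindsay [11], Ghosal and van der Vaart [7] and Wu and Yang [21].

We now fix notation. The letters $c,C$ denote positive constants which do not depend on $n$ or on the estimator, and inequalities are meant for large $n$. We write $\phi=\Phi'$, and $[z^j]H$ for the $j$-th Taylor coefficient of $H$ at $0$. Put
$$\varepsilon:=\sqrt{2/n},\qquad s:=q\varepsilon\sqrt{1+\delta},\qquad \kappa:=(1-3q)\varepsilon,\qquad G_0(x):=\Phi\left(\frac{e^{q\varepsilon x}-1}{s}\right).$$
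Then
$$\sup_{\theta\in K}\sup_x\left|P_\theta\{T\le\theta^qe^{q\varepsilon x}\}-G_0(x)\right|\le\Delta_n(T,\delta),\tag{1.4}$$
with equality if $T>0$.

Let $v_i^2:=\int_{t_{i-1}}^{t_i}\sigma_t^2dt$. Under (A1) the variables $\xi_i:=(\Delta Y_i-\int_{t_{i-1}}^{t_i}b_tdt)/v_i$ are i.i.d. $\mathcal N(0,\theta)$ and independent of $(b,\sigma)$. Put $S:=|\xi|^2/n$. The data are a function of $S$, $\xi/|\xi|$ and $(b,\sigma)$. Hence the conditional law of any estimator given $S$ is free of $\theta$.

Let $F$, $f$ and $M_F$ be the distribution function, density and moment generating function of $X:=\varepsilon^{-1}\log(S/\theta)$. With $a=\varepsilon^{-2}$,
$$f(x)=\frac{\varepsilon a^a}{\Gamma(a)}\exp(a\varepsilon x-ae^{\varepsilon x}),\qquad M_F(z)=\frac{\Gamma(a+z/\varepsilon)}{\Gamma(a)\,a^{z/\varepsilon}}.$$
The density $f$ is maximal at $0$ and tends to $\phi$ locally uniformly. So $f\le1$ everywhere and $f\ge1/5$ on $[-1,1]$.

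Let $G$ and $M_G$ be the distribution function and moment generating function of $X':=(q\varepsilon)^{-1}\log(1+sZ)$, where $Z$ is standard normal conditioned on $|sZ|\le1/2$. For bounded $\delta$ we have $\sup|G-G_0|\le Ce^{-cn}$.

Until the end of Section 3 we assume (1.2) and write
$$\lambda:=\frac\delta\kappa,\qquad N:=\frac{\delta^3}{2\kappa^2}=\frac{n\delta^3}{4(3q-1)^2},\qquad \ell:=\log\frac1\delta,\qquad \tau_*:=\frac{\pi^2}{48}.$$
The right side of (1.3) equals $\tau_*N\ell$. Note that $N\to\infty$, $\ell\to\infty$ and
$$\lambda^2=2N/\delta,\qquad \varepsilon\lambda=O(\delta),\qquad N\ell=o(\lambda^2),\qquad\lambda^2=o(n).\tag{1.5}$$

**Lemma 1.1.** *For each fixed $B$, uniformly in complex $|z|\le B|\lambda|$,*
$$\begin{aligned}M_F(z)&=\exp\{\tfrac12z^2-\tfrac16\varepsilon z^3+O(\varepsilon^2|z|^4)+o(1)\},\\ M_G(z)&=\exp\{\tfrac12(1+\delta)z^2-\tfrac12q\varepsilon(1+\delta)^2z^3+O(\varepsilon^2|z|^4)+o(1)\}.\end{aligned}$$
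*Consequently $M:=M_G/M_F$ satisfies*
$$\mathcal M_n(\zeta):=M(\lambda\zeta)=\exp\{N(\zeta^2+\zeta^3/3+r_n(\zeta))\}.\tag{1.6}$$
*On each fixed disc $r_n$ is eventually analytic and tends to $0$ uniformly. It is real on the real axis, and $r_n(0)=0$.*

*Proof.* We have $\varepsilon z\to0$. Stirling's formula gives
$$M_F(z)=\exp\{a[(1+\varepsilon z)\log(1+\varepsilon z)-\varepsilon z]+o(1)\},$$
which is the first expansion.

For the second, put $p=q\varepsilon(1+\delta)z\to0$. Then
$$M_G(z)=\frac{1+o(1)}{s\sqrt{2\pi}}\int_{1/2}^{3/2}\exp\left\{s^{-2}\left[p\log y-\tfrac12(y-1)^2\right]\right\}dy.\tag{1.7}$$
The bracket has the critical point $y_p=(1+\sqrt{1+4p})/2$. Its critical value $h(p)$ satisfies $h(0)=0$ and $h'(p)=\log y_p$, so $h(p)=p^2/2-p^3/2+O(|p|^4)$.

Move the path to the horizontal segment through $y_p$. On it the second derivative of the bracket is $-1+o(1)$. On the two short vertical pieces the real part of the bracket is $-1/8+o(1)$. Hence $M_G(z)=(1+o(1))\exp\{h(p)/s^2\}$, which is the second expansion.

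The quotient is
$$\exp\{\delta z^2/2+\kappa z^3/6+O(\varepsilon\delta|z|^3+\varepsilon^2|z|^4)+o(1)\}.$$
At $z=\lambda\zeta$ the error terms are $O(\delta N)+o(1)=o(N)$. □

**Lemma 1.2.** *We have*
$$\int_{|u|\ge|\lambda|/2}\big(|M_F(iu)|+|M_G(iu)|\big)\frac{du}{|u|}\le Ce^{-c\lambda^2}.$$

*Proof.* By symmetry take $u\ge|\lambda|/2$. The product formula for the gamma function gives
$$|M_F(iu)|=\prod_{j\ge0}\left(1+\frac{u^2}{\varepsilon^2(a+j)^2}\right)^{-1/2}\le\left(1+\frac{\varepsilon^2u^2}4\right)^{-a/2}\le\frac{e^{-c\lambda^2}}{1+u^2/16}.$$

The representation (1.7) holds for every $z$. For $z=iu$, rotate the segment $[1/2,3/2]$ about $0$ through the angle $\vartheta=q\varepsilon|\lambda|/4\to0$. At $y=re^{i\vartheta}$ we have $|y^{iu/(q\varepsilon)}|=e^{-u|\lambda|/4}$ and $\operatorname{Re}(y-1)^2\ge(r\cos\vartheta-1)^2-9\vartheta^2/4$. So the rotated segment contributes at most
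$$C\exp(-u|\lambda|/4+9\lambda^2/128)\le Ce^{-u|\lambda|/10}.$$
On the two arcs $\operatorname{Re}(y-1)^2\ge1/5$, and they contribute at most $Ce^{-cn}/u$. Integrate and use (1.5). □

## 2. The Moment Problem for a Cubic Exponent

If $M$ were the moment generating function of a variable $U$ independent of $X$, then $X+U$ would have exactly the law $G$. We determine to what order this can be achieved.

Call a function analytic at $0$ *$k$-representable* if its Taylor coefficients of orders $0,\dots,2k$ are those of the moment generating function of a finitely supported probability law. Products and real rescalings of the argument preserve this property. We use the following form of Gaussian quadrature [1, Chapter 1]. Suppose that a real function $w$ has all moments, that $\int w=1$, and that $\int p^2w>0$ for every nonzero real polynomial $p$ of degree at most $k$. Then some finitely supported probability law has the same moments as $w$ up to order $2k$.

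The first lemma will let a small amount of variance absorb the remainder $r_n$ in (1.6).

**Lemma 2.1.** *There are absolute constants $A$ and $k_0$ with the following property. Let $k\ge k_0$. Let $R$ be analytic on $|z|\le A\sqrt k$ and real on the real axis, with $R(0)=0$ and $|R|\le k$. Then $\exp\{z^2/2+R(z)\}$ is $k$-representable.*

*Proof.* Let $\Pi$ be the Taylor polynomial of $e^R$ of degree $2k$. Cauchy's estimates give $|[z^j]e^R|\le e^k(A\sqrt k)^{-j}$. Hence, on $\mathbb C$,
$$|\Pi(z)|\le e^k\left(1+\frac{|z|}{A\sqrt k}\right)^{2k}\le\exp(2k+|z|^2/A^2).\tag{2.1}$$
If $A$ is large, they also give, on $|z|\le50\sqrt k$,
$$|\Pi-e^R|\le e^{-2k},\qquad|R'|\le\sqrt k,\qquad|R''|\le8/A^2.\tag{2.2}$$

The real function $w:=\Pi(-d/dx)\phi$ has Laplace transform $\Pi(z)e^{z^2/2}$, so it has the required moments up to order $2k$. For every real $u$,
$$2\pi w(x)=\int_{\mathbb R}\Pi(u+iy)\,e^{(u+iy)^2/2-(u+iy)x}\,dy.$$
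The choice $u=x$ and (2.1) give $|w(x)|\le Ce^{2k-x^2/4}$.

For $|x|\le20\sqrt k$, choose instead $u$ with $u+R'(u)=x$ and $|u-x|\le\sqrt k$. This is possible by (2.2). Use (2.2) for $|y|\le20\sqrt k$ and (2.1) for the other $y$. We obtain
$$2\pi w(x)\,e^{ux-u^2/2-R(u)}=\int_{|y|\le20\sqrt k}e^{-y^2/2+\vartheta(y)}dy+O(e^{-k}),\qquad|\vartheta(y)|\le4y^2/A^2.$$
For large $A$ and $k$ the right side, which is real, exceeds $1$. Since $u^2/2-ux\ge-x^2/2$, it follows that $w\ge\frac13e^{-k}\phi$ on $|x|\le20\sqrt k$.

Now let $\deg p\le k$ and $\int p^2\phi=1$. Expand $p$ in the Hermite polynomials $\mathrm{He}_j$. The Cauchy-Schwarz inequality and Mehler's formula give
$$p(x)^2\le7^k\sum_{j\ge0}7^{-j}\,\mathrm{He}_j(x)^2/j!\le2\cdot7^ke^{x^2/8}.$$
Therefore
$$\int p^2w\ge\tfrac13e^{-k}-C\,7^ke^{2k}\int_{|x|>20\sqrt k}e^{-x^2/8}dx>0.\qquad\square$$

We turn to the pure cubic. Define
$$\mathcal A_N(\zeta):=e^{N(\zeta^2+\zeta^3/3)},\qquad w_N(y):=\Lambda_Ne^{Ny}\mathrm{Ai}(N^{2/3}y),\qquad\Lambda_N:=N^{2/3}e^{-N/3},$$
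and
$$Q(y):=\tfrac23y_+^{3/2}-y.$$
The function $Q$ is convex and continuously differentiable, with $Q'\ge-1$ and minimum $Q(1)=-1/3$.

We need some standard facts on the Airy function [14, Chapter 9]. The identity $\int e^{px}\mathrm{Ai}(x)dx=e^{p^3/3}$, valid for $\operatorname{Re}p>0$, gives
$$\mathcal A_N(\zeta)=\int e^{N\zeta(y-1)}w_N(y)\,dy,\qquad|\zeta|<1.\tag{2.3}$$
The function $\mathrm{Ai}$ is bounded, positive on $[-2,\infty)$ and negative on $[-7/2,-5/2]$. Its asymptotics at $+\infty$ give
$$|w_N|\le C\Lambda_Ne^{-NQ}\ \text{ on }\mathbb R,\qquad w_N\ge c\Lambda_NN^{-1/6}e^{-NQ}\ \text{ on }[0,\pi^2/4].\tag{2.4}$$

We also need three results on the weight $e^{-Q/(2\tau)}$, $\tau>0$, from Saff and Totik [18, Sections III.1, III.2 and IV.1].

(E1) Since $Q$ is convex, the support of the equilibrium measure is an interval $[\alpha_\tau,\beta_\tau]$. If $\langle\cdot\rangle$ denotes the mean under the arcsine law on this interval, then $\langle Q'(y)\rangle=0$ and $\langle yQ'(y)\rangle=2\tau$.

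(E2) If $P$ is a real polynomial of degree at most $m$, then $P^2e^{-mQ/\tau}$ attains its maximum over $\mathbb R$ on $[\alpha_\tau,\beta_\tau]$.

(E3) Let $m+1$ real points maximize $\prod_{i<j}(y_i-y_j)^2\prod_ie^{-mQ(y_i)/\tau}$. As $m\to\infty$, the empirical distribution of these weighted Fekete points converges weakly to the equilibrium measure.

The next lemma is the source of the constant in (1.3).

**Lemma 2.2.** *We have $[\alpha_{\tau_*},\beta_{\tau_*}]=[0,\pi^2/4]$, and $\alpha_\tau<0$ for $\tau>\tau_*$.*

*Proof.* Drop the subscript $\tau$. Write $y=\alpha+(\beta-\alpha)\cos^2\varphi$ with $\varphi$ uniform on $(0,\pi/2)$, and put $h=\sqrt{y_+}$. Then (E1) reads
$$\langle h\rangle=1,\qquad\tau=\tfrac12(\beta-\alpha)\,\langle(h-1)\cos^2\varphi\rangle.$$
The function $h_*=\frac\pi2\cos\varphi$ satisfies $\langle h_*\rangle=1$ and $\langle(h_*-1)\cos^2\varphi\rangle=1/6$. So $\alpha=0$ forces $\beta=\pi^2/4$ and $\tau=\pi^2/48$.

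Suppose $\alpha\ne0$. The difference $h-h_*$ has mean zero, and it has the sign of $\alpha+(\beta-\alpha-\pi^2/4)\cos^2\varphi$. It therefore changes sign exactly once. Consequently both $\beta-\alpha-\pi^2/4$ and $\langle(h-h_*)\cos^2\varphi\rangle$ have the sign of $-\alpha$. The two factors in the formula for $\tau$ are positive, so $\tau-\tau_*$ also has the sign of $-\alpha$. Both assertions follow. □

Expansion in Legendre polynomials gives $\int_IP^2\ge|I|(1+\deg P)^{-2}\max_IP^2$ on any interval $I$. Hence, if $\deg P=O(N)$ and $I$ has length $1/N$ and lies in a fixed compact set, then
$$\int_IP^2e^{-NQ}\ge cN^{-3}\max_IP^2e^{-NQ}.\tag{2.5}$$

**Lemma 2.3.** *If $0<\tau<\tau_*$, then $\mathcal A_N$ is $\lfloor\tau N\rfloor$-representable for all large $N$.*

*Proof.* Let $\deg p\le k=\lfloor\tau N\rfloor$, normalized by $\max_{[0,\pi^2/4]}p^2e^{-NQ}=1$. Put $m=\lfloor\tau_*N\rfloor$. Apply (E2) at $\tau_*$ to $p(y)(1-4y/\pi^2)^{m-k}$. Since $0\le N-m/\tau_*\le1/\tau_*$, we get
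$$p(y)^2e^{-NQ(y)}\le C(1+4|y|/\pi^2)^{-2(m-k)},\qquad y\le0.$$

The weight $w_N$ can be negative only for $y<-2N^{-2/3}$. As $m-k\ge cN$, this region contributes at most $C\Lambda_Ne^{-cN^{1/3}}$ in absolute value to $\int p^2w_N$. By (2.4) and (2.5), the interval $[0,\pi^2/4]$ contributes at least $c\Lambda_NN^{-4}$. Hence $\int p^2w_N>0$ for large $N$, uniformly in $p$. Now use (2.3). □

Beyond $\tau_*$ positivity fails, and it does so for a polynomial that is monotone on each side of the origin. This will allow us to treat arbitrary estimators.

**Lemma 2.4.** *If $\tau>\tau_*$, then for all large $N$ there is a real polynomial $g(u)=\sum_{2\le j\le2\tau N}g_ju^j$ such that*
$$ug'(u)\ge0\ \text{ on }\mathbb R,\qquad\sum_j|g_j|\le e^{CN},\qquad\int g(y-1)w_N(y)\,dy\le-1.$$

*Proof.* We first construct a weighted polynomial with its maximum at $y_0:=-3N^{-2/3}$. Fix $\tau_1\in(\tau_*,\tau)$ and put $m=\lfloor\tau_1N\rfloor$ and $N_1=m/\tau_1$. By (E3) and Lemma 2.2, one of the $m+1$ Fekete points for $\tau_1$, say $y_*$, satisfies $y_*\le\alpha_{\tau_1}/2<y_0$. Let $P_0$ be a polynomial of degree $m$ vanishing at the others. By the definition of Fekete points, $P_0^2e^{-N_1Q}$ is maximal at $y_*$.

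Put $d=y_0-y_*>0$ and $P_1(y)=P_0(y-d)$. We have $Q(y-d)-Q(y)\le d$, with equality at $y_0$. Thus $P_1^2e^{-N_1Q}$ is maximal at $y_0$. Normalize this maximum to be $1$. Since $0\le N-N_1\le1/\tau_1$,
$$P_1^2e^{-NQ}\le C\ \text{ on }\mathbb R,\qquad P_1(y_0)^2e^{-NQ(y_0)}\ge\tfrac12.$$
Also $P_1^2\le e^N$ on $[-1,1]$. Chebyshev's growth bound then gives $P_1(y)^2\le e^N(2|y|)^{2m}$ for $|y|\ge1$.

Next we sharpen the peak. Let $\eta=\frac12N^{-2/3}$, $J=[y_0-\eta,y_0+\eta]$ and $l=\lfloor(\tau-\tau_1)N/3\rfloor$. Fix $B\ge10$ so large that $1+2\tau\log(2|y|)\le|y|/2$ for $|y|\ge B-1$. With $\mathrm{Ch}_l$ the Chebyshev polynomial of degree $l$, put
$$P_2(y):=\mathrm{Ch}_l\left(1+\frac{2(\eta^2-(y-y_0)^2)}{B^2}\right),\qquad P:=P_1P_2.$$
Then $\deg P\le\tau N-1$ and $P_2(y_0)\ge\frac12e^{cN^{1/3}}$. Moreover $|P_2|\le1$ for $\eta\le|y-y_0|\le B$, and $|P_2(y)|\le|y|^{2l}$ for $|y-y_0|>B$. In the latter region $Q(y)\ge|y|$, and so $P^2e^{-NQ}\le e^{-N|y|/2}$ there. Together with (2.5), these bounds give
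$$\int_JP^2e^{-NQ}\ge cN^{-3}e^{cN^{1/3}},\qquad\int_{\mathbb R\setminus J}|y-1|\,P^2e^{-NQ}\le C.\tag{2.6}$$

Define $g(u):=\Lambda_N^{-1}\int_0^uxP(1+x)^2dx$. Clearly $ug'(u)\ge0$. The coefficient bound holds because $P$ has degree $O(N)$ and is bounded by $e^{CN}$ on $[-1,1]$. By Fubini's theorem,
$$\int g(y-1)w_N(y)\,dy=\int|y-1|\,P(y)^2\,\Omega(y)\,dy,\tag{2.7}$$
where $\Omega(y)=\Lambda_N^{-1}\int_{-\infty}^yw_N$ for $y<1$ and $\Omega(y)=\Lambda_N^{-1}\int_y^\infty w_N$ for $y>1$.

By convexity, $Q(y+x)-Q(y)\ge Q(1+x)-Q(1)\ge 0$ when $x$ and $y-1$ have the same sign. So (2.4) yields $|\Omega|\le Ce^{-NQ}$. For $y\in J$ we have $N^{2/3}y\in[-7/2,-5/2]$, and hence
$$\Omega(y)=\frac{e^{Ny}}N\int_0^\infty e^{-x}\mathrm{Ai}(N^{2/3}y-N^{-1/3}x)\,dx\le-\frac cN\,e^{-NQ(y)}.$$
By (2.6), the integral (2.7) is at most $C-cN^{-4}e^{cN^{1/3}}$, which tends to $-\infty$. □

Let $\psi:\mathbb R\to[0,1]$ be measurable, equal to $1$ near $-\infty$ and equal to $0$ near $+\infty$. It need not be monotone. Its *test transform* is the entire function
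$$H(z):=1+z\int e^{zv}\big(\psi(v)-\mathbf 1_{\{v\le0\}}\big)dv.$$
For $\operatorname{Re}z>0$ this equals $z\int e^{zv}\psi(v)dv$.

The class of test transforms is closed under nonzero real rescaling of $z$; a change of sign replaces $\psi(v)$ by $1-\psi(-v)$. It is also closed under multiplication by the moment generating function of a finitely supported probability law, which amounts to convolving $\psi$ with that law. Finally, if $g(v)=\sum_{j\ge1}g_jv^j$ is a polynomial with $vg'(v)\ge0$, then
$$\sum_jg_jH^{(j)}(0)=\int g'(v)\big(\psi(v)-\mathbf 1_{\{v\le0\}}\big)dv\ge0.\tag{2.8}$$

**Proposition 2.5.** *Let $\mathcal M_n$ be as in (1.6).*

*(a) If $0<\tau<\tau_*$, then $\mathcal M_n$ is $\lfloor\tau N\rfloor$-representable for all large $n$.*

*(b) If $\tau>\tau_*$, there is $C$ such that for all large $n$ and all test transforms $H$,*
$$\max_{j\le2\tau N}\big|[\zeta^j](H-\mathcal M_n)\big|\ge e^{-CN}.$$

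*Proof.* Put $k=\lfloor\tau N\rfloor$. For fixed $\eta>0$, both functions $\exp\{N(\eta\zeta^2\pm r_n(\zeta))\}$ are eventually $k$-representable. Indeed, set $z=\sqrt{2\eta N}\,\zeta$. The disc $|z|\le A\sqrt k$ corresponds to a bounded set of $\zeta$, on which $N|r_n|\le k$ eventually, so Lemma 2.1 applies.

(a) Choose $\rho\in(0,1)$ with $\tau<\rho^3\tau_*$. Then
$$\mathcal M_n(\zeta)=\mathcal A_{\rho^3N}(\zeta/\rho)\,\exp\{N((1-\rho)\zeta^2+r_n(\zeta))\}.$$
The first factor is $k$-representable by Lemma 2.3, and we have just seen that the second is.

(b) Choose $\rho>1$ and $\tau'>\tau_*$ with $\rho^3\tau'<\tau$, and put $N'=\rho^3N$. Then
$$\mathcal A_{N'}(\zeta/\rho)=\mathcal M_n(\zeta)E(\zeta),\qquad E(\zeta):=\exp\{N((\rho-1)\zeta^2-r_n(\zeta))\}.$$
Let $\widetilde E$ be the moment generating function of a finitely supported law that agrees with $E$ up to order $2k$. Then $H_1(z):=(H\widetilde E)(\rho z/N')$ is a test transform.

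Denote the maximum in (b) by $d$. Cauchy's estimate on the unit circle bounds the coefficients of $E$ by $e^{CN}$. Also $j!\,(\rho/N')^j\le e^{CN}$ for $j\le2k$. Hence, by (2.3),
$$\left|H_1^{(j)}(0)-\int(y-1)^jw_{N'}(y)\,dy\right|\le d\,e^{CN},\qquad j\le2k.$$
Take $g$ from Lemma 2.4 with $\tau'$ and $N'$. Its degree is at most $2k$, so (2.8) gives $0\le-1+d\,e^{CN}$. □

## 3. The Optimal Rate of Convergence over All Estimators

We begin with the lower bound. Its proof uses a single event determined by the estimator, and only parameter values in a shrinking neighbourhood of one point.

**Theorem 3.1.** *Under (A1) and (1.2), every sequence of estimators $T_n$, randomized or not, satisfies*
$$\Delta_n(T_n,\delta)\ge\exp\{-(c_q+o(1))\,n\delta^3\log(1/\delta)\}.$$

*Proof.* Suppose instead that, for some $\tau_2>\tau_*$ and along a subsequence,
$$\Delta_n(T_n,\delta)\le\gamma_n:=e^{-\tau_2N\ell}.$$
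Put $V=\sqrt N\,\ell^{3/4}$. Then $V=o(|\lambda|)$ and $\varepsilon V\to0$. Both $e^{-V^2/8}$ and $e^{-cn}$ are $o(\gamma_n)$.

By Lemma 1.1, $M_F(\pm V/2)$ and $M_G(\pm V/2)$ are at most $2e^{V^2/4}$. Markov's inequality gives
$$P\{|X|\ge x\}+P\{|X'|\ge x\}\le8e^{-Vx/4},\qquad x\ge V.\tag{3.1}$$

Fix an interior point $\theta_0$ of $K$ and define
$$\psi_0(v):=P\{T_n>\theta_0^q\mid S=\theta_0e^{-\varepsilon v}\}.$$
This function does not depend on $\theta$. For $\theta=\theta_0e^{-\varepsilon x}$ we have $P_\theta\{T_n>\theta_0^q\}=(\psi_0*f)(x)$. Such a $\theta$ lies in $K$ when $|x|\le3V$. So (1.4) gives
$$|(\psi_0*f)(x)-(1-G(x))|\le2\gamma_n,\qquad|x|\le3V.\tag{3.2}$$

Let $\psi$ equal $1$ on $(-\infty,-V)$, $\psi_0$ on $[-V,V]$ and $0$ on $(V,\infty)$. Since $f\ge1/5$ on $[-1,1]$, the bounds (3.1) and (3.2) give
$$\int_x^{x+1}\psi_0+\int_{-x-1}^{-x}(1-\psi_0)\le C\gamma_n,\qquad V\le x\le3V.$$
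Thus $\int_{-3V}^{3V}|\psi-\psi_0|\le CV\gamma_n$.

Put $\mathcal E:=\psi*f-(1-G)$. Using $f\le1$, (3.1) and (3.2), we obtain
$$|\mathcal E(x)|\le CV\gamma_n,\qquad|x|\le2V.$$
For $|x|>2V$, the definition of $\psi$ and (3.1) give
$$|\mathcal E(x)|\le P\{|X|\ge|x|-V\}+P\{|X'|\ge|x|\}\le8e^{-V|x|/8}.$$

Let $H$ be the test transform of $\psi$. The identity
$$H(z)M_F(z)-M_G(z)=z\int e^{zx}\mathcal E(x)\,dx$$
holds for small $\operatorname{Re}z>0$ by Fubini's theorem. It extends to $|\operatorname{Re}z|<V/8$ by analytic continuation.

On the circle $|z|=\sqrt N$, Lemma 1.1 gives $|M_F(z)|\ge\frac12e^{-N}$. Since $\sqrt N\le V/16$, on that circle
$$|H(z)-M(z)|\le Ce^N\sqrt N\left(V^2\gamma_ne^{2V\sqrt N}+e^{-V^2/8}\right)=\exp\{-(\tau_2-o(1))N\ell\}.$$

Choose $\tau\in(\tau_*,\tau_2)$. Recall that $\lambda^2/N=2/\delta$. For $j\le2\tau N$, Cauchy's estimate gives
$$\big|[\zeta^j]\big(H(\lambda\zeta)-\mathcal M_n(\zeta)\big)\big|\le(2/\delta)^{j/2}e^{-(\tau_2-o(1))N\ell}\le e^{-(\tau_2-\tau-o(1))N\ell}.$$
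But $H(\lambda\zeta)$ is a test transform and $\ell\to\infty$. This contradicts Proposition 2.5(b). □

The next theorem shows that the exponent is attained.

**Theorem 3.2.** *Under (A2) and (1.2), there are nonrandomized estimators $T_n$, constructed without knowledge of $b$, such that*
$$\Delta_n(T_n,\delta)\le\exp\{-(c_q-o(1))\,n\delta^3\log(1/\delta)\}.$$

*Proof.* First suppose $b=0$, so that $\xi$ is observed. Fix $\tau\in(0,\tau_*)$ and put $k=\lfloor\tau N\rfloor$. By Proposition 2.5(a) there is a finitely valued variable $U$ whose moment generating function $M_U$ agrees with $M$ up to order $2k$. We realize $U$ as a function of $\xi/|\xi|$, which is uniform on the sphere and independent of $S$. Define
$$T_n:=\big(Se^{\varepsilon U}\big)^q.$$
By the equality case of (1.4) and Fourier inversion,
$$\Delta_n(T_n,\delta)\le\frac1{2\pi}\int|M_F(iu)M_U(iu)-M_G(iu)|\frac{du}{|u|}+Ce^{-cn}.\tag{3.3}$$
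By Lemma 1.2, the range $|u|\ge|\lambda|/2$ contributes at most $Ce^{-c\lambda^2}$.

By (1.6), $|M|\le e^{2N}$ on $|z|=|\lambda|$. Hence $|[z^j]M|\le e^{2N}|\lambda|^{-j}$ for all $j$. In particular $E(U^{2k})/(2k)!\le e^{2N}\lambda^{-2k}$. Comparing $M_U(iu)$ and $M(iu)$ with their common Taylor polynomial of degree $2k-1$, we find
$$|M_U(iu)-M(iu)|\le3e^{2N}(u/\lambda)^{2k},\qquad|u|\le|\lambda|/2.$$
In this range $|M_F(iu)|\le2e^{-u^2/4}$ by Lemma 1.1. So the remaining part of the integral in (3.3) is at most
$$6e^{2N}\lambda^{-2k}\int|u|^{2k-1}e^{-u^2/4}du=6e^{2N}\left(\frac{2\delta}N\right)^k\Gamma(k)\le6e^{2N}(2\delta)^k.$$
By (1.5), $\Delta_n(T_n,\delta)\le\exp\{-(\tau-o(1))N\ell\}$. Letting $\tau$ increase to $\tau_*$ sufficiently slowly proves the theorem for $b=0$.

Now let $b$ be analytic and put $m=\lceil n\delta^2\rceil$. The observed vector $(\Delta Y_i/v_i)_i$ is Gaussian with covariance $\theta$ times the identity. Choose an $m$-dimensional subspace of $\mathbb R^n$ containing its mean vectors for all polynomial drifts of degree less than $m$. Let $\xi'$ be the projection of the observed vector on the orthogonal complement, which has dimension $n'=n-m$.

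By Bernstein's approximation theorem, $b$ is uniformly within $Ce^{-cm}$ of such a polynomial, with constants depending on $b$. Hence $|E\xi'|\le Ce^{-cm}$. Uniformly in $\theta\in K$, the law of $\xi'$ is therefore within $Ce^{-cm}$ of the centred Gaussian law in total variation.

Apply the first part of the proof to $\xi'$, with $n'$ in place of $n$ and with $\delta'$ defined by
$$\frac{1+\delta'}{n'}=\frac{1+\delta}n.$$
The normalization of the estimator is unchanged, $n'\sim n$ and $\delta'\sim\delta$. Since $n\delta^3\log(1/\delta)=o(m)$, the total variation error is negligible. □

**Corollary 3.3.** *Under (A2), the relation (1.3) holds along every sequence satisfying (1.2). In particular, for an excess variance that does not vary with $n$,*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\left|\frac{-\log D_n(\delta)}{n\delta^3\log(1/\delta)}-c_q\right|=0.$$

*Proof.* Theorems 3.1 and 3.2 give the first assertion. They apply equally along subsequences of sample sizes. If the second assertion failed, we could choose $\delta_j\to0$ and increasing $n_j\ge j\delta_j^{-3}$ along which the first fails. □

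## 4. The Optimal Rate of Convergence of Bayes Estimators

We now show that the gain in Section 3 requires both excess variance and a departure from the usual estimators. Condition (1.2) is no longer assumed. Let $\omega=0.278\ldots$ be the root of $\omega e^{\omega+1}=1$, and put
$$C_q:=\frac{|3q-1|\,\omega}{3\sqrt\pi}.$$
By the *Brownian model* we mean (1.1) with $b=0$ and $\sigma=1$. There $S=\widehat\theta_n$, and the quasi-likelihood is the likelihood. By the monotone likelihood ratio property, the posterior mean of $\theta^q$ is a nondecreasing function of $\widehat\theta_n$ whenever it is defined. This holds for every prior, including priors that depend on $n$.

**Theorem 4.1.** *(a) Under (A1), every sequence of estimators satisfies $\liminf_n\sqrt n\,\Delta_n(T_n,0)\ge C_q$.*

*(b) In the Brownian model, let $T_n$ be a nondecreasing function of $\widehat\theta_n$. Then $\liminf_n\sqrt n\,\Delta_n(T_n,\delta_n)\ge C_q$ for every sequence $\delta_n\ge0$.*

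*(c) In the Brownian model, let $T_n$ be the posterior mean of $\theta^q$ under the improper prior $\theta^{-1-\nu}d\theta$, where*
$$\nu=\frac{q+1}2-\frac{1+(1-3q)\omega}3.$$
*Then $\sqrt n\,\Delta_n(T_n,0)\to C_q$.*

*Proof.* The Edgeworth expansion of the chi-square law gives $F(x)=\Phi(x)+\varepsilon\phi(x)(x^2+2)/6+o(\varepsilon)$, uniformly in $x$. Hence, if $v=O(\varepsilon)$ and $\delta=O(\varepsilon)$, then uniformly in $x$,
$$e_v(x):=F(x-v)-G_0(x)=\phi(x)\left[\frac\kappa6x^2+\frac\delta2x+\frac\varepsilon3-v\right]+o(\varepsilon).\tag{4.1}$$
Put $x_0=\sqrt{2+2\omega}$, so that $\phi(x_0)=\omega\phi(0)$. Note that $|\kappa|\omega\phi(0)/3=C_qn^{-1/2}$.

For (a) and (b), write $\Delta$ for the distance in question. We may pass to a subsequence on which $\Delta=O(\varepsilon)$. Fix $\theta_0$ in the interior of $K$ and put
$$\pi_n(x):=P_{\theta_0e^{-\varepsilon x}}\{T_n\le\theta_0^q\}.$$
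By (1.4), $|\pi_n-G_0|\le\Delta$ at $0$ and $\pm x_0$. Choose $v$ with $F(-v)=\pi_n(0)$. Then $v=O(\varepsilon)$ and $|e_v(0)|\le\Delta$.

In case (a), the Neyman-Pearson lemma gives $\pi_n(x_0)\le F(x_0-v)$ and $\pi_n(-x_0)\ge F(-x_0-v)$. Thus $e_v(x_0)\ge-\Delta$ and $e_v(-x_0)\le\Delta$. Since $\delta=0$, the leading term of (4.1) is even. Therefore $|e_v(\pm x_0)|\le\Delta+o(\varepsilon)$.

In case (b), the event $\{T_n\le\theta_0^q\}$ is a half-line in $S$, so $\pi_n(x)=F(x-v)$. Thus $|e_v(\pm x_0)|\le\Delta$. This implies $\Phi(x_0/\sqrt{1+\delta})=\Phi(x_0)+O(\varepsilon)$. Hence $\delta=O(\varepsilon)$, and (4.1) applies.

In both cases (4.1) gives
$$\frac{e_v(x_0)+e_v(-x_0)}2-\omega e_v(0)=(1+\omega)\frac{\kappa\omega\phi(0)}3+o(\varepsilon).$$
The left side is at most $(1+\omega)\Delta+o(\varepsilon)$ in absolute value. This proves (a) and (b).

For (c), the posterior is inverse gamma. With $a=\varepsilon^{-2}$, the posterior mean of $\theta^q$ is
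$$(aS)^q\,\frac{\Gamma(a+\nu-q)}{\Gamma(a+\nu)}=(Se^{\varepsilon v})^q,\qquad v=\varepsilon\left(\frac{q+1}2-\nu\right)+o(\varepsilon)=\frac{\varepsilon+\omega\kappa}3+o(\varepsilon).$$
So (4.1) becomes $e_v(x)=\frac\kappa6(x^2-2\omega)\phi(x)+o(\varepsilon)$. The maximum of $|x^2-2\omega|\phi(x)$ is $2\omega\phi(0)$, attained at $0$ and $\pm x_0$. The equality case of (1.4) completes the proof. □

## Remarks

(1) The Brownian model satisfies the assumptions of [5]. By Theorem 4.1, the order $n^{-1/2}$ in Theorems 2.1 and 3.11 of that paper is optimal over all estimators. For $q=1$ the best constant in this model is $C_1=0.1047\ldots$. By (4.1) with $v=0$, the QMLE has the constant $1/(3\sqrt\pi)=0.188\ldots$.

(2) The lower bounds need some condition such as (A1). If $b=0$ and $\sigma_t=e^{W_t-t/2}$, then $Y_t-Y_0=\sqrt\theta(\sigma_t-1)$, and the data determine $\theta$.

(3) Theorem 3.2 also applies to the Black-Scholes model $dY_t=\mu(t)Y_tdt+\sqrt\theta\,Y_tdW_t$ with unknown analytic $\mu$. One works with $\log Y$, and the projection removes the constant $-\theta/2$ from its drift. We have not proved a matching upper bound for general stochastic coefficients.

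(4) Lemmas 2.3 and 2.4 give a sharp finite form of the cubic case of Marcinkiewicz's theorem. Let $m(\gamma)$ be the largest $m$ for which some law has variance $1$, third cumulant $\gamma$ and vanishing cumulants of orders $4,\dots,m$. Since $\exp(z^2/2+\gamma z^3/6)=\mathcal A_N(\gamma z)$ with $N=1/(2\gamma^2)$, we obtain $m(\gamma)\sim\pi^2/(48\gamma^2)$ as $\gamma\to0$.

(5) The exact exponent for a fixed $\delta>0$ is not determined here. Neither is the case $q=1/3$, in which the cubic term vanishes.
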